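# Explicit Linear Schemes for Reconciling Similar Sets and Version Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hosts hold sets of strings of length at most $n$ over a fixed alphabet. Their symmetric difference is a union of $t$ blocks, each with at most $h$ strings and diameter at most $\ell$. We give a deterministic, linear, polynomial-time scheme that reconciles the sets with one message of $(tn+th\ell)\,\mathrm{polylog}(nth)$ bits. It applies to Hamming distance and to edit distance, to sets of any size, and to any placement of the blocks. This answers a question of Gabrys and Farnoud. The length is optimal up to the polylogarithmic factor whenever $th$ is at most the fourth root of the volume of a Hamming ball of radius $\lfloor \ell/2\rfloor$. We also treat differences with no bound on the diameter. If the difference can be produced from the empty string by a branching history of $W$ edits in total, then $W^{1+o(1)}$ bits suffice, and $W$ bits are necessary in the worst case.

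## I. Introduction

Let Host $A$ and Host $B$ store sets of strings $\mathcal S^A$ and $\mathcal S^B$. In one-round set reconciliation, Host $A$ sends a single message from which Host $B$ must determine $\Delta=\mathcal S^A\triangle\mathcal S^B$. Neither host knows in advance which of its strings belong to $\Delta$.

For an unstructured difference the problem is well understood. The schemes of [2], [3], [4] use polynomial interpolation and error-correcting codes, and spend about $n$ symbols on each element of $\Delta$. Randomized schemes with fast decoding appear in [5], [6]. The randomized protocols of [7], [8] treat collections in which the items on one host are edited copies of items on the other. In [9] the sets need only agree approximately at the end.

Gabrys and Farnoud [1] considered databases that retain many versions of each document. They modeled $\Delta$ as a union of $t$ blocks of at most $h$ strings, each of Hamming diameter at most $\ell$. Host $B$ may hold nothing that resembles a given block. One would like to pay for one full string per block and one short correction per remaining string.

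For $t=1$, they achieve this with about $n+(h-1)\ell\log n$ bits. For $t>1$, their scheme uses about $t^2n+2th(\ell+t)\log n$ bits. It requires a known set of coordinates that is constant on each block and distinguishes the blocks. They ask for a scheme without such a restriction. To our knowledge, the best explicit deterministic scheme for the unrestricted problem has remained the generic one, with about $thn$ bits.

We prove two results, both for alphabets of constant size.

1. For all $t,h,\ell$, an explicit linear scheme uses $(tn+th\ell)\,\mathrm{polylog}(nth)$ bits. This holds for Hamming distance, and also when the similarity is measured by insertions, deletions, substitutions and block moves.
2. Repeated editing produces blocks of large diameter, which the model above does not capture. Suppose that $\Delta$, together with the empty string, has a spanning tree of total edit length at most $W$. Then an explicit linear scheme uses $W^{1+o(1)}$ bits. The generic scheme needs order $W^2$ bits for this family.

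Thus the hosts can reconcile at almost the cost of listing the edits that produce $\Delta$. The schemes use no randomness and never fail on an admissible input. Their length does not depend on $|\mathcal S^A|$ or $|\mathcal S^B|$.

We start from the idea in [1] of replacing strings by their syndromes. The main obstacle is that syndromes from different blocks can cancel. We control these cancellations with the analysis of multiplicity codes due to Kopparty [10] and to Kalev and Ta-Shma [11]. For edit distance, we construct a deterministic reduction to Hamming distance.

Section II gives the model, and Section III states the bounds. Section IV constructs the scheme for Hamming distance. Section V treats edit distance and version histories, and Section VI concludes. Three auxiliary lemmas are proved in the appendices.

## II. Model and Preliminaries

The alphabet has constant size $q\ge2$, and logarithms are binary. We write $d_H$ for Hamming distance and $\operatorname{wt}$ for Hamming weight. The edit distance $d_E(x,y)$ is the least number of insertions, deletions, substitutions and block moves $uvwz\to uwvz$ that turn $x$ into $y$. Allowing block moves only lowers the distance, so our upper bounds also hold for the usual Levenshtein distance.

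**Definition 1** ([1], for $d=d_H$). The sets $\mathcal S^A,\mathcal S^B$ are *$(t,h,\ell)$-sets* for a metric $d$ if $\Delta$ is a union of at most $t$ blocks, each of size at most $h$ and $d$-diameter at most $\ell$.

**Definition 2.** The *tree length* $\tau(\Delta)$ is the least total $d_E$-length of a tree whose vertices are the elements of $\Delta$ and the empty string.

**Example 1.** Suppose that every document is typed from scratch or obtained by editing an earlier version, with $W$ edits in all. Then every subset $\Delta$ of the versions has $\tau(\Delta)\le2W$. To see this, walk around the tree of versions and skip those outside $\Delta$.

**Definition 3.** A *linear scheme* of length $N$ is a map $\psi$ from strings to $\mathbb F_2^N$, extended to finite sets by $\Psi(\mathcal S)=\sum_{x\in\mathcal S}\psi(x)$, together with a decoder that recovers every admissible $\Delta$ from $\Psi(\Delta)$. It is *explicit* if $\psi$ and the decoder are computed by deterministic algorithms in time polynomial in the parameters ($n,t,h,\ell$, or $W$).

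Host $A$ sends $\Psi(\mathcal S^A)$, and Host $B$ adds $\Psi(\mathcal S^B)$ to obtain $\Psi(\Delta)$.

We use three standard facts. All the algorithms in them are deterministic.

* **(F1)** There is a map $\mathrm{BCH}_\mu:\{0,1\}^a\to\mathbb F_2^{\mu(a+1)}$ such that any set of at most $\mu$ words can be recovered from the sum of its images. Evaluation and recovery take time $\mathrm{poly}(\mu,a)$ [4], [21].
* **(F2)** Over a finite field $\mathbb F$ of characteristic $p$, one can construct an extension of degree $a$, and find the roots of a polynomial of degree $a$, in time $\mathrm{poly}(a,p,\log|\mathbb F|)$ [20], [21].
* **(F3)** Consider vectors $x=(x_\alpha)_{\alpha\in\mathbb F^*}$ over $\mathbb F$, stored as lists of their nonzero entries. Define the Reed–Solomon syndrome
$$\phi_d(x)=\Big(\sum_\alpha x_\alpha\alpha^j\Big)_{0\le j<d}\in\mathbb F^d .$$
It is nonzero whenever $0<\operatorname{wt}(x)\le d$. Given $u\in\mathbb F^d$, one can find its unique preimage of weight at most $d/2$, or decide that there is none, in time $\mathrm{poly}(d,p,\log|\mathbb F|)$. See [22] and (F2).

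## III. Bounds on Information Exchange

**Theorem 1.** Let $t,h\ge1$, $1\le\ell\le n$ and $L=\log(2nth)$. There are explicit linear schemes for $(t,h,\ell)$-sets with the following lengths.

(a) For Hamming distance on strings of length $n$: $\;O(th\ell L^3+tnL^7)$.

(b) For Hamming distance and any fixed $\epsilon>0$: $\;O\big((th\ell+tn(th)^\epsilon)L\big)$.

(c) For edit distance on strings of length at most $n$: $\;O(th\ell L^7+tnL^8)$.

**Theorem 2.** For every $W\ge4$ there is an explicit linear scheme of length
$$W\cdot2^{O(\sqrt{\log W\,\log\log W})}$$
that recovers every set $\Delta$ of strings with $\tau(\Delta)\le W$.

A single string of length $W$ has tree length $W$. Hence any scheme for the family in Theorem 2 needs at least $W$ bits. For Theorem 1, a count similar to that in [1, Theorem 2] gives the following.

**Claim 1.** Let $V$ be the volume of a Hamming ball of radius $\lfloor\ell/2\rfloor$ in the space of strings of length $n$, and suppose that $th\le V^{1/4}$. For either metric, every deterministic one-round scheme for $(t,h,\ell)$-sets, linear or not, uses at least
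$$\tfrac12tn+\tfrac14th\lfloor\ell/2\rfloor\log(2n/\ell)\quad\text{bits.}$$

*Proof.* Take $\mathcal S^B=\emptyset$, so that the message must determine $\mathcal S^A$. Choose $t$ strings, and for each of them choose $h-1$ strings within Hamming distance $\lfloor\ell/2\rfloor$, allowing repetitions. There are $(q^nV^{h-1})^t$ such lists. Each gives an admissible set, and a set arises from at most $(th)^{th}$ lists. Since $V\le q^n$, the number of bits is at least
$$tn\log q+t(h-1)\log V-th\log(th)\ \ge\ \tfrac12tn\log q+\tfrac14th\log V .$$
Finally, $V\ge\binom n{\lfloor\ell/2\rfloor}\ge(2n/\ell)^{\lfloor\ell/2\rfloor}$. ∎

Under the hypothesis of Claim 1, parts (a) and (c) are optimal up to polylogarithmic factors. Part (b) is optimal up to a constant factor if, in addition, $th\le n^{O(1)}$, $\ell\le n^{1-\epsilon}$ and $h\ell\ge n(th)^\epsilon$. For instance, when $t=n$ and $h=\ell=\lceil n^{0.6}\rceil$, it attains the optimal order $n^{2.2}\log n$. The generic scheme uses order $n^{2.6}$ bits, and the restricted scheme of [1] uses order $n^3$.

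## IV. Reconciling Sets with Few Blocks at Every Scale

Both theorems follow from one statement about sets that are clustered at $R$ scales. Theorem 1 needs only $R=1$.

Fix integers $m,R\ge1$ and $b\ge2$, radii $1\le\rho_0\le\dots\le\rho_R=n$, and block counts $1\le t_i\le m$ for $0\le i<R$. Put
$$\Lambda=\lceil\log m\rceil+1,\qquad D=\max_{i<R}t_i\rho_{i+1},$$
and let $s$ be the least integer with
$$b^s\ge2m(\Lambda+1)^2. \tag{1}$$
Let $\mathbb F$ be a finite field of characteristic $p\ge\max(b,12sn)$. Let $\mathcal U$ be the set of vectors as in (F3) of weight at most $n$.

**Theorem 3.** Call $\Delta\subseteq\mathcal U$ admissible if $|\Delta|\le m$ and, for every $i<R$, it is a union of at most $t_i$ sets of Hamming diameter at most $\rho_i$. The admissible sets have a linear scheme of length
$$N=O\Big((s+1)^R\big(sm\rho_0+3^Rb^2s^2\Lambda^3D\big)\log|\mathbb F|\Big). \tag{2}$$
Encoding an element and decoding take deterministic time $\mathrm{poly}(N,p)$.

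We first describe the idea. Syndromes distinguish the members of a block and reveal their differences. With two blocks, however, they can cancel completely.

**Example 2.** Let $w\ne0$ satisfy $\phi_d(w)=0$. A block $\mathcal B$ and its translate $\mathcal B+w$ have the same syndromes. Now write each string $x$ as a polynomial $\hat x$, depending linearly on $x$, and append the value of $\hat x$ at the point $y=\phi_d(x)$, viewed as an element of an extension field. The strings $x$ and $x+w$ then cancel only if $\hat w(y)=0$. Different members of $\mathcal B$ use different points $y$, so at most $\deg\hat w$ pairs cancel.

Polynomial tags are used against additive shifts in a similar spirit in [13]. Applying Example 2 to all pairs of blocks would cost a factor $t^2$. We append derivatives as well, which makes the number of cancellations linear in $t$. The appended values serve a second purpose: together, the members of a block supply enough of them to interpolate one full string.

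Let $K$ be an extension of $\mathbb F$, let $1\le k\le p$, and let $K[z]_{<k}$ denote the polynomials of degree less than $k$. Define
$$J_y(w)=\big(w(y),w'(y),\dots,w^{(s-1)}(y)\big),\qquad g=s(b-1)(k-1).$$
The next lemma adapts the differential-equation method of [10], [11]. Appendix A proves it in the form that we need.

**Lemma 1.**

(a) Let $\mathcal W\subseteq K[z]_{<k}$ with $2|\mathcal W|\le b^s$. There are sets $Y_w\subseteq K$, for $w\in\mathcal W$, each of size at most $2g$, with the following property. If $w_1,w_2\in\mathcal W$ are distinct and $J_y(w_1)=J_y(w_2)$, then $y\in Y_{w_1}\cup Y_{w_2}$.

(b) Let $P\subseteq K\times K^s$ with $|P|<b^s$. In time $\mathrm{poly}(b^s,k,\log|K|)$ one can compute a list containing every $w\in K[z]_{<k}$ such that $(y,J_y(w))\in P$ for more than $g$ values of $y$.

Lemma 1 does not apply directly, because a block contains many polynomials. The following lemma removes this difficulty by a ball-growing argument in the manner of [12].

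Let $d\le d'$, and let $\pi:\mathbb F^{d'}\to\mathbb F^d$ keep the first $d$ coordinates, so that $\pi\phi_{d'}=\phi_d$. Let $v\mapsto\hat v$ be an $\mathbb F$-linear injection of $\mathbb F^{d'}$ into $K[z]_{<k}$. A *syndrome ball* of radius $\rho$ is a set $\{c+\phi_{d'}(e):\operatorname{wt}(e)\le\rho\}$ with $c\in\mathbb F^{d'}$.

**Lemma 2.** Suppose that $2T\le b^s$ and $d\ge(4s+2)\rho$. Let each of $S_1,\dots,S_T\subseteq\mathbb F^{d'}$ lie in a syndrome ball of radius $\rho$, and let $\theta:\bigcup_j\pi(S_j)\to K$ be injective. Then there are subsets $S_j'\subseteq S_j$ with $\sum_j|S_j\setminus S_j'|\le2bgT$ such that
$$v\mapsto\big(\pi v,\;J_{\theta(\pi v)}(\hat v)\big) \tag{3}$$
is injective on $\bigcup_jS_j'$.

*Proof.* We use induction on $T$, the case $T=0$ being trivial. Let $c_j$ be the center of a ball containing $S_j$. Join $j$ and $j'$ when $\pi(S_j)$ meets $\pi(S_{j'})$. In that case $\pi(c_j-c_{j'})$ is the syndrome of a vector of weight at most $2\rho$.

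Let $I_r$ be the set of indices within graph distance $r$ of index $1$. Since $T<b^s$, there is an $r$ with $0\le r<s$ and $|I_{r+1}|\le b|I_r|$.

For $j\in I_{r+1}$, summing along a path gives a vector $e_j$ of weight at most $2s\rho$ with $\phi_d(e_j)=\pi(c_j-c_1)$. Put $w_j=c_j-\phi_{d'}(e_j)$, so that $\pi w_j=\pi c_1$. Every $v\in S_j$ has the form $w_j+\phi_{d'}(e)$, where
$$\operatorname{wt}(e)\le(2s+1)\rho\le d/2,\qquad\phi_d(e)=\pi v-\pi c_1 .$$
By (F3), $e$ is determined by $\pi v$. Hence a single function $\sigma$ satisfies
$$v=w_j+\sigma(\pi v)\qquad\text{for all }j\in I_{r+1}\text{ and }v\in S_j. \tag{4}$$

Apply Lemma 1(a) to $\{\hat w_j:j\in I_{r+1}\}$. For each such $j$, delete from $S_j$ the elements $v$ with $\theta(\pi v)\in Y_{\hat w_j}$. By (4), the map $\theta\pi$ is injective on $S_j$. Thus at most $2g|I_{r+1}|\le2bg|I_r|$ deletions are made. Then apply the induction hypothesis to what remains of the sets $S_j$ with $j\notin I_r$. The total number of deletions is at most $2bgT$.

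Suppose that $v\in S_j'$ and $v'\in S_{j'}'$ have the same image under (3). If neither index lies in $I_r$, then $v=v'$ by induction. Otherwise both lie in $I_{r+1}$, since $\pi v=\pi v'$. By (4), $v-v'=w_j-w_{j'}$, so $J_y(\hat w_j)=J_y(\hat w_{j'})$ at $y=\theta(\pi v)$. This point lies in neither $Y_{\hat w_j}$ nor $Y_{\hat w_{j'}}$. Therefore $w_j=w_{j'}$, and $v=v'$. ∎

### A. Encoding

Put $d_i=12s\rho_i$ and $x^{[i]}=\phi_{d_i}(x)$ for $0\le i\le R$. The message has one part for each $\mu\in\{1,2,4,\dots,2^{\Lambda-1}\}$. For a fixed $\mu$, set
$$a_0=d_0+\Big\lceil\frac{2^{R+11}R^2b^2s^2\Lambda^2D}{\mu}\Big\rceil,\qquad a_i=(s+1)^ia_0. \tag{5}$$

For $i<R$, let $K_i$ be the extension of $\mathbb F$ of degree $a_i$, identified with $\mathbb F^{a_i}$ as a vector space. Put
$$k_i=\lceil d_{i+1}/a_i\rceil\le p,\qquad g_i=s(b-1)(k_i-1).$$
A vector $v\in\mathbb F^{d_{i+1}}$, padded with zeros and cut into $k_i$ pieces, gives the coefficients of a polynomial $\hat v\in K_i[z]_{<k_i}$. We write $\pi v$ for its first $d_i$ coordinates.

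1. For $u\in\mathbb F^{d_0}$, let $\kappa_0(u)\in\mathbb F^{a_0}$ be $u$ followed by zeros.
2. For $i<R$ and $v\in\mathbb F^{d_{i+1}}$, let $y=\kappa_i(\pi v)\in K_i$ and
$$\kappa_{i+1}(v)=\big(y,J_y(\hat v)\big)\in\mathbb F^{a_{i+1}}.$$
3. The *key* of $x$ is $\kappa(x)=\kappa_R(x^{[R]})$. Writing keys in binary, define
$$\Psi_\mu(\mathcal S)=\sum_{x\in\mathcal S}\mathrm{BCH}_\mu(\kappa(x)).$$

The message is $\Psi=(\Psi_\mu)_\mu$. Note that every $\kappa_i(x^{[i]})$ is a prefix of $\kappa(x)$.

**Claim 2.** The length of $\Psi$ satisfies (2).

*Proof.* The part $\Psi_\mu$ has $O\big(\mu(s+1)^Ra_0\log|\mathbb F|\big)$ bits. There are $\Lambda$ values of $\mu$, and their sum is less than $4m$. Hence
$$\sum_\mu\mu a_0\le4m(d_0+1)+2^{R+11}R^2b^2s^2\Lambda^3D .$$
The claim follows because $2^RR^2=O(3^R)$. ∎

### B. Decoding

The decoder keeps an estimate $F$ of $\Delta$ and halves the bound on its error in each pass, as is common in sparse recovery [14]. Within a pass it attaches a *label* to each key. At level $i$, the label is a guess of $x^{[i]}$ for the element $x$ that produced the key.

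At level $i$, let $u_\zeta\in\mathbb F^{d_i}$ be the label of the key $\zeta$. Read the first $a_{i+1}$ symbols of $\zeta$ as a pair $(y_\zeta,\beta_\zeta)\in K_i\times K_i^s$. We say that $c\in\mathbb F^{d_{i+1}}$ *explains* $\zeta$ if both of the following hold:

* $u_\zeta-\pi c=\phi_{d_i}(e)$ for some $e$ with $\operatorname{wt}(e)\le2\rho_i$;
* the vector $v=c+\phi_{d_{i+1}}(e)$ satisfies $J_{y_\zeta}(\hat v)=\beta_\zeta$.

We call $v$ the *proposal* of $c$ for $\zeta$. By (F3), it is unique and can be found efficiently. It satisfies $\pi v=u_\zeta$.

Start with $F=\emptyset$. For $\mu=2^{\Lambda-1},\dots,2,1$, perform these steps.

1. Apply the decoder of (F1) to $\Psi_\mu(\Delta)+\Psi_\mu(F)$, obtaining a set $\mathcal K$ of keys.
2. Label each key by its first $d_0$ symbols.
3. For $i=0,\dots,R-1$, compute the labels of level $i+1$ as follows.

   a) For each $\zeta_0\in\mathcal K$, form the set of pairs
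   $$\big(y_\zeta,\ \beta_\zeta-J_{y_\zeta}(\widehat{e^{[i+1]}})\big),$$
   taken over all $\zeta\in\mathcal K$ for which $u_\zeta-u_{\zeta_0}=e^{[i]}$ with $\operatorname{wt}(e)\le2\rho_i$. Apply Lemma 1(b) to this set. Call $c$ a *candidate* if $\hat c$ appears in one of the resulting lists.

   b) Repeat the following $\Lambda(\Lambda+1)t_i$ times. Choose a largest set of unassigned keys that have pairwise distinct level-$i$ labels and are all explained by one candidate. Assign that candidate's proposals to them as their level-$(i+1)$ labels. A candidate may be used more than once.

   c) Give every unassigned key the level-$(i+1)$ label $0$.

4. Let $\tilde E$ be the set of $x\in\mathcal U$ such that $x^{[R]}$ is a level-$R$ label. Replace $F$ by $F\triangle\tilde E$.
5. For each $i<R$, greedily choose $\Lambda t_i$ Hamming balls of radius $\rho_i$ with centers in $F$, each covering as many new elements of $F$ as possible. Then delete from $F$ every element that was left uncovered for some $i$.

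The output is $F$.

Steps 3b) and 5) rely on the usual guarantee for greedy covering. Suppose that $T$ allowed sets cover $A\le2^{\Lambda-1}$ elements. Each greedy choice then reduces the shortfall from $A$ by at least a fraction $1/T$. Since $A(1-1/T)^{\Lambda T}<1$, after $\Lambda T$ choices at least $A$ elements are covered.

**Lemma 3.** Let $E=\Delta\triangle F$ at the start of a pass. Suppose that $|E|\le\mu$ and that, for each $i<R$, the set $E$ is covered by $T_i=(\Lambda+1)t_i$ Hamming balls of radius $\rho_i$. Then $|E\triangle\tilde E|\le\mu/(4R)$.

*Proof.* Step 1) returns the keys that have an odd number of preimages in $E$. In particular, $|\mathcal K|\le|E|\le\mu<b^s$. Put
$$\Gamma=\max_{i<R}\,bg_iT_i\ \le\ \frac{24b^2s^2\Lambda D}{a_0}. \tag{6}$$
The inequality uses $k_i-1\le d_{i+1}/a_0$ and $\Lambda+1\le2\Lambda$.

For each $i$, partition $E$ into at most $T_i$ *parts of level $i$*, each inside a ball of radius $\rho_i$. The maps $x\mapsto x^{[i]}$ and $x\mapsto x^{[i+1]}$ are injective on each such part. By (1) and the inequality $d_i\ge(4s+2)\cdot2\rho_i$, Lemma 2 applies at level $i$ to as many as $(\Lambda+1)T_i$ sets lying in syndrome balls of radius $2\rho_i$.

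*Most keys survive.* We construct sets $E=H_0\supseteq\dots\supseteq H_R$ such that $\kappa_i$ is injective on $\{x^{[i]}:x\in H_i\}$. This holds for $i=0$.

Given $H_i$, intersect it with each part of level $i$ and take the images under $x\mapsto x^{[i+1]}$. Apply Lemma 2 to these sets with $\theta=\kappa_i$. Each deletion corresponds to one element of $H_i$. Removing these at most $2\Gamma$ elements gives $H_{i+1}$. On the remaining vectors, $\kappa_{i+1}(v)$ determines $\pi v$, hence the pair (3), and hence $v$.

Since $d_R\ge2n$, the map $\kappa$ is injective on $H_R$. At most $|E\setminus H_R|$ elements of $H_R$ share a key with an element of $E\setminus H_R$. Remove them, and call the result $G_0$. Then:

* $|E\setminus G_0|\le4R\Gamma$;
* the elements of $G_0$ have distinct keys, all of which lie in $\mathcal K$;
* each $\kappa_i$ is injective on $\{x^{[i]}:x\in G_0\}$.

We now construct $G_0\supseteq G_1\supseteq\dots\supseteq G_R$ such that, for $x\in G_i$, the level-$i$ label of $\kappa(x)$ is $x^{[i]}$. Step 2) ensures this for $i=0$. Suppose that $G_i$ is given, and put $\delta_i=|E\setminus G_i|$.

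*Most keys are assigned.* Let $X$ be the intersection of $G_i$ with a part of level $i$, and suppose that $|X|>g_i$. Choose $x_0\in X$ and put $c=x_0^{[i+1]}$.

In step 3a), with $\zeta_0=\kappa(x_0)$, the key of each $x\in X$ gives $e=x-x_0$. It therefore contributes the pair $(y,J_y(\hat c))$ with $y=\kappa_i(x^{[i]})$. These points $y$ are distinct, so $c$ is a candidate by Lemma 1(b). Moreover, $c$ explains all the keys of $X$, and their level-$i$ labels are distinct.

Thus $T_i$ allowed choices cover at least $|G_i|-g_iT_i$ keys. By the greedy guarantee, the number of keys left unassigned by step 3b) is at most
$$|\mathcal K|-|G_i|+g_iT_i\le\delta_i+\Gamma .$$

*Most assignments are correct.* Let $G'$ consist of the elements of $G_i$ whose keys were assigned. For $x\in G'$, let $v_x$ be the assigned label. Both $v_x$ and $x^{[i+1]}$ project to $x^{[i]}$. By the definition of a proposal, they have the same image under (3) with $\theta=\kappa_i$.

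Group the vectors $x^{[i+1]}$, for $x\in G'$, by the part containing $x$. Group the vectors $v_x$ by the repetition of step 3b) that assigned them. This gives at most $(\Lambda+1)T_i$ sets, each in a syndrome ball of radius $2\rho_i$. Within each set, distinct elements $x$ give distinct vectors. For the second kind of set, this is because step 3b) requires distinct labels. All the projections lie in $\{x^{[i]}:x\in G_0\}$, where $\kappa_i$ is injective.

Lemma 2 now makes at most $2(\Lambda+1)\Gamma$ deletions. Let $G_{i+1}$ consist of the $x\in G'$ whose two vectors both survive in their respective sets. For these elements, injectivity gives $v_x=x^{[i+1]}$. Therefore
$$\delta_{i+1}\le2\delta_i+(2\Lambda+3)\Gamma .$$

*Conclusion.* It follows that
$$\delta_R\le2^R(4R+2\Lambda+3)\Gamma\le9R\,2^R\Lambda\Gamma .$$
We have $G_R\subseteq\tilde E$ and $|\tilde E|\le|\mathcal K|\le|E|$. By (5) and (6),
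$$|E\triangle\tilde E|\le2\delta_R\le\frac{432R\,2^Rb^2s^2\Lambda^2D}{a_0}\le\frac\mu{4R}.\qquad∎$$

*Proof of Theorem 3.* We show that two conditions hold at the start of each pass. First, $|\Delta\triangle F|\le\mu$. Second, for every $i<R$, the set $F$ is covered by $\Lambda t_i$ balls of radius $\rho_i$. Both hold initially, because $2^{\Lambda-1}\ge m$.

These conditions imply the hypotheses of Lemma 3. After step 4), therefore, $|\Delta\triangle F|\le\eta$, where $\eta=\mu/(4R)$.

The set $F\cap\Delta$ is a union of at most $t_i$ sets of diameter at most $\rho_i$. It is thus covered by $t_i$ balls of radius $\rho_i$ with centers in $F$. By the greedy guarantee, step 5) leaves at most $|F\setminus\Delta|\le\eta$ elements uncovered for each $i$. After the deletions,
$$|\Delta\triangle F|\le(R+1)\eta\le\mu/2,$$
and the covering condition holds by construction. The pass with $\mu=1$ therefore ends with $F=\Delta$.

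Claim 2 gives the length. By the minimality of $s$, we have $b^s<2bm(\Lambda+1)^2$. Hence (F1)–(F3) and Lemma 1(b) show that every step takes time $\mathrm{poly}(N,p)$. ∎

*Proof of Theorem 1(a) and (b).* Take $R=1$, $m=th$, $t_0=t$ and $\rho_0=\ell$, so that $D=tn$. Let $p$ be the least prime that is at least $\max(b,12sn,q)$. Regard strings as vectors over $\mathbb F_p$ supported on the coordinates $1,\dots,n$. Then (2) becomes
$$O\big((s^2th\ell+b^2s^3\Lambda^3tn)\log p\big).$$
For (a), take $b=2$, so that $s=O(L)$. For (b), take $b=\lceil(2m)^{\epsilon/3}\rceil$, so that $s\le\lceil9/\epsilon\rceil$ and $b^2\Lambda^3=O(m^\epsilon)$. In both cases $\log p=O(L)$. ∎

## V. Reconciling Sets under Edit Distance

To apply Theorem 3, we represent each string by a set of short records, few of which change under an edit. Distant strings may have nearby representations. We only need the representation to be injective.

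**Theorem 4.** For $n\ge2$ there is an injective map $\mathrm{Rec}$ from strings of length at most $n$ to sets of $O(n)$ binary words of a common length $O(\log^2n)$, such that
$$|\mathrm{Rec}(x)\triangle\mathrm{Rec}(y)|=O(\log^3n)\cdot d_E(x,y).$$
The map, and its inverse on its image, are computable in deterministic polynomial time.

We parse the string into a hierarchy of *terms*. A term is a letter, a power $\langle u;j\rangle$ standing for $j$ copies of a term $u$, or a tuple $(u_1,\dots,u_j)$ standing for a concatenation. The terms $u$ and $u_1,\dots,u_j$ are called its *arguments*.

The next lemma is a version of deterministic locally consistent parsing [15], [16], [17]. Appendix B gives a proof.

**Lemma 4.** For every string $x$ of length at most $2n$, one can compute in polynomial time a set $\mathcal T(x)$ of terms, closed under taking arguments, with the following properties.

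1. There are $O(n)$ terms, with $O(n)$ argument positions in total. Each term has $O(\log n)$ arguments. Terms are written injectively, and independently of $x$, as binary words of a common length $M=\mathrm{poly}(n)$.
2. If $x$ is empty, so is $\mathcal T(x)$. Otherwise there is a unique term of greatest nesting depth, and it expands to $x$.
3. If $d_E(x,y)=1$, then $|\mathcal T(x)\triangle\mathcal T(y)|=O(\log n)$.

The terms are too long to serve as records, and a fixed hash function may give two of them the same name. We instead choose names that depend on the set $\mathcal T(x)$ in a stable way.

This resembles memoryless worker-task assignment [19]. The bounds there grow with the logarithm of the size of the universe, which here is $M$. We use the recursion behind the inductive proof of the Sauer–Shelah lemma (see [18]). Appendix C shows that it is stable.

**Lemma 5.** For every $S\subseteq\{0,1\}^M$ there is an injection $\nu_S$ from $S$ to the subsets of $\{1,\dots,M\}$ of size at most $\log|S|$, computable in time $\mathrm{poly}(|S|,M)$, with the following property. If $S'$ is obtained by adding one word to $S$, then $\nu_S$ and $\nu_{S'}$ differ on at most $\log|S'|$ elements of $S$.

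One difficulty remains. A term may be an argument of many other terms, so renaming it could change many records. We avoid this by chaining together the references to each term.

*Proof of Theorem 4.* A shortest edit sequence between strings of length at most $n$ has at most $n$ steps, so it stays among strings of length at most $2n$. It suffices to define $\mathrm{Rec}$ on these strings and to bound the effect of one edit.

A *slot* is a pair $(u,i)$, with $i\ge1$, such that $u\in\mathcal T(x)$ has an $i$-th argument. For each $v\in\mathcal T(x)$, list the slots whose argument is $v$ in lexicographic order, and end the list with $(v,0)$. We form two kinds of records.

* The *header* of a term $u$ consists of $u$, its depth, its kind, and its letter, exponent or number of arguments.
* A *link* is an ordered pair of consecutive entries of one of the lists.

Obtain $\mathrm{Rec}(x)$ by replacing each term $u$ in these records by its name $\nu_{\mathcal T(x)}(u)$. There are $O(n)$ records. A name, and hence a record, can be written in $O(\log^2n)$ bits.

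Following the links from a slot leads to the name of its argument. Starting from the deepest header, we can therefore expand the terms and recover $x$ in polynomial time.

Now let $d_E(x,y)=1$. By Lemma 4, $O(\log n)$ terms are added or removed. Hence $O(\log^2n)$ entries are added to or removed from the lists. Each such change affects at most three links. So, before names are substituted, the two sets of records differ in $O(\log^2n)$ members.

Pass from $\mathcal T(x)$ to $\mathcal T(y)$ through their intersection, one term at a time. By Lemma 5, $O(\log^2n)$ common terms change their names. A term has $O(\log n)$ slots, and each list entry lies in at most two links. Thus each term appears in $O(\log n)$ records, and renaming affects $O(\log^3n)$ records in all. ∎

In the next two proofs we apply Theorem 3 with $b=2$ and with weight bound $n'=O(n)$, chosen so that $|\mathrm{Rec}(x)|\le n'/2$ for all $x$. Let $p$ be the least prime that is at least $12sn'$. Let $\mathbb F$ be the smallest extension of $\mathbb F_p$ whose nonzero elements can index all binary words of the record length. Then $\log|\mathbb F|=O(\log^2n+\log p)$.

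We replace each string $x$ by the indicator vector of $\mathrm{Rec}(x)$. Any two of these vectors are at distance at most $n'$. After decoding, we invert $\mathrm{Rec}$.

*Proof of Theorem 1(c).* Take $R=1$, $m=th$ and $t_0=t$. By Theorem 4, the image of a block has diameter at most $\rho_0$ for some $\rho_0\le n'$ with $\rho_0=O(\ell\log^3n)$. We have $s,\Lambda=O(L)$ and $\log|\mathbb F|=O(L^2)$. Hence (2) is $O(th\ell L^7+tnL^8)$. ∎

*Proof of Theorem 2.* If $\tau(\Delta)\le W$, then $\Delta$ has at most $W+1$ elements, each of length at most $W$. Take $n=W$ and $m=W+1$, and set $\psi(x)=0$ for longer strings.

By Theorem 4, the image of $\Delta$ lies among the vertices of a tree of total Hamming length at most $W'=O(W\log^3W)$. Walk around this tree, and give each vertex the distance traveled at its first visit. These numbers lie in $[0,2W']$. Grouping them into intervals of length $\rho$ splits the image of $\Delta$ into at most $\lfloor2W'/\rho\rfloor+1$ sets of diameter at most $\rho$.

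Put
$$R=\Big\lceil\sqrt{\log W/\log\log W}\Big\rceil,\qquad\gamma=\big\lceil(n')^{1/R}\big\rceil,$$
$$\rho_i=\min(\gamma^i,n'),\qquad t_i=\min\big(m,\lfloor2W'/\rho_i\rfloor+1\big).$$
The image of $\Delta$ is then admissible for Theorem 3, with $\rho_0=1$ and $D\le2W'\gamma+n'$. Since $s=O(\log W)$, the bound (2) is at most
$$W\cdot(3s+3)^R\cdot\gamma\cdot(\log W)^{O(1)}=W\cdot2^{O(\sqrt{\log W\log\log W})}.$$
Also $p=O(W\log W)$, so the running time is polynomial in $W$. ∎

## VI. Conclusion

We have given explicit linear schemes for $(t,h,\ell)$-sets with no condition on the placement of the blocks, for both Hamming and edit distance. They are optimal up to polylogarithmic factors in the range of Claim 1. The same construction reconciles version histories at a cost almost linear in their total number of edits.

Two gaps remain. We obtain optimality up to a constant factor only for Hamming distance, in the range stated after Claim 1. In Theorem 2 the overhead is subpolynomial but not polylogarithmic, because the keys grow by a factor $s+1$ at every scale. A construction in which they grow only additively would remove this loss.

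## Appendix A: Proof of Lemma 1

We consider nonzero polynomials $Q\in K[z,Z_0,\dots,Z_{s-1}]$ of degree less than $b$ in each $Z_j$, and write
$$Q[w]=Q(z,w,w',\dots,w^{(s-1)}).$$
If $Z_j$ is the variable of largest index occurring in $Q$, put $Q^*=\partial Q/\partial Z_j$. This is nonzero because $b\le p$. After at most $s(b-1)$ steps, the *chain* $Q,Q^*,Q^{**},\dots$ ends in a nonzero polynomial in $z$ alone.

*Uniqueness.* Suppose that $Q^*(y,\beta)\ne0$. We claim that at most one $w\in K[z]_{<k}$ satisfies $Q[w]=0$ and $J_y(w)=\beta$, and that it can be computed efficiently.

Write $w=\sum_ic_i(z-y)^i$. Since $k\le p$, the vector $\beta$ determines $c_i$ for $i<\min(s,k)$. Let $r\ge1$ with $j+r<k$. The coefficient of $(z-y)^r$ in $Q[w]$ equals
$$Q^*(y,\beta)\,\frac{(j+r)!}{r!}\,c_{j+r}$$
plus a function of $c_0,\dots,c_{j+r-1}$. The factor multiplying $c_{j+r}$ is nonzero. So the equation $Q[w]=0$ determines the remaining coefficients one after another, which proves the claim.

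*(a)* We use induction on $|\mathcal W|$, and may assume that $\mathcal W$ is nonempty. We seek $Q$, of degree at most $g$ in $z$, with $Q[w]=0$ for all $w\in\mathcal W$. It has $b^s(g+1)$ unknown coefficients. Since $\deg Q[w]\le2g$, there are at most $|\mathcal W|(2g+1)<b^s(g+1)$ homogeneous linear conditions. Hence a nonzero $Q$ exists.

By moving along its chain, we may assume that $Q$ vanishes on all of $\mathcal W$ while $Q^*[w]\ne0$ for some $w\in\mathcal W$. Let $Y_w$ be the set of roots of $Q^*[w]$, so that $|Y_w|\le2g$. For $y\notin Y_w$, uniqueness shows that no other member of $\mathcal W$ has the same value of $J_y$. Now apply the induction hypothesis to $\mathcal W\setminus\{w\}$.

*(b)* Since $|P|<b^s$, linear algebra gives a nonzero $Q$, not involving $z$, with $Q(\beta)=0$ for all $(y,\beta)\in P$. For every member $\tilde Q$ of its chain other than the last, and every $(y,\beta)\in P$ with $\tilde Q^*(\beta)\ne0$, output the polynomial computed as above.

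Let $w$ agree with $P$ at more than $g$ points. Since $\deg Q[w]\le g$, we have $Q[w]=0$. The chain ends in a nonzero constant, so some member satisfies $\tilde Q[w]=0$ and $\tilde Q^*[w]\ne0$. The polynomial $\tilde Q^*[w]$ has at most $g$ roots, so it is nonzero at one of the points of agreement. Hence $w$ is output. ∎

## Appendix B: Proof of Lemma 4

For distinct binary words $u,v$ of equal length, let $\chi(u,v)$ be the first position at which they differ, together with the bit of $v$ there. We write this pair as a binary word of fixed length. If $u\ne v$ and $v\ne w$, then $\chi(u,v)\ne\chi(v,w)$.

Start with the sequence of letters of a nonempty string $x$. Perform exactly $\lceil\log2n\rceil$ rounds of the following two steps.

1. Replace each maximal run of $j\ge1$ equal terms $u$ by $\langle u;j\rangle$. Call the result $u_1,\dots,u_k$. Adjacent terms are now distinct.
2. Put $c_i=\chi(u_{i-1},u_i)$ for $i\ge2$, and $c_i'=\chi(c_{i-1},c_i)$ for $i\ge3$. Cut before $u_i$ whenever $4\le i\le k-1$ and $c_i'<\min(c_{i-1}',c_{i+1}')$. Replace each piece by the tuple of its terms.

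Let $\mathcal T(x)$ be the set of all terms that occur. Each has at most $2n$ leaves, depth $O(\log n)$ and exponents at most $2n$. It can therefore be written out in a fixed number $M=\mathrm{poly}(n)$ of bits, and $\chi$ is applied to these words.

Adjacent values $c_i'$ are distinct, and there are only $O(\log M)$ possible values. A stretch without a local minimum first increases and then decreases, so each piece has length $O(\log n)$. No two cuts are adjacent, and if $k\ge2$ every piece has length at least two. Thus each round at least halves the sequence until a single term remains. This proves properties 1) and 2).

For property 3), we first compare the parsings of nonempty strings $x$, $y$ and $xy$, where $|xy|\le2n$. We claim that after each round their sequences have the forms
$$PU_1,\qquad U_2S,\qquad PUS,\qquad\text{with }|U_1|,|U_2|,|U|\le8 .$$
This holds at the start, with empty middle parts.

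In step 1), move the last run of $P$ and the first run of $S$ into the adjoining middle parts. After the runs are replaced, the sequences have the same forms, with middle parts of length at most $10$.

In step 2), the decision to cut before $u_i$ depends only on $u_{i-3},\dots,u_{i+1}$. Hence $PU_1$ and $PUS$ have the same cuts before all entries of $P$ except possibly the last. Likewise, $U_2S$ and $PUS$ have the same cuts before the fourth and later entries of $S$.

Let the new $P$ consist of the pieces to the left of the last cut of the first kind. Let the new $S$ consist of the pieces to the right of the first cut of the second kind. Either is empty if there is no such cut. In each sequence, all other cuts lie among at most $1+10+3=14$ consecutive positions. There are at most seven of them, so each new middle part has at most eight pieces. This proves the claim.

It follows that $\mathcal T(xy)$ and $\mathcal T(x)\cup\mathcal T(y)$ differ in $O(\log n)$ terms. Two strings at distance one are concatenations of the same at most four substrings, apart from their order and at most one letter in each string. A single letter has $O(\log n)$ terms. Applying the comparison a bounded number of times gives property 3). ∎

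## Appendix C: Proof of Lemma 5

Write $\mathcal N(S)$ for the set of names used by $\nu_S$. For $M=0$, the empty word has the name $\emptyset$. For $M\ge1$, let $S_a=\{u:ua\in S\}$ for $a\in\{0,1\}$, and define
$$\nu_S(u0)=\nu_{S_0}(u),\qquad
\nu_S(u1)=\begin{cases}\nu_{S_1}(u)\cup\{M\}&\text{if }\nu_{S_1}(u)\in\mathcal N(S_0),\\ \nu_{S_1}(u)&\text{otherwise.}\end{cases}$$
This map is injective by induction. The recursion visits at most $|S|(M+1)$ nonempty sets, so it runs in polynomial time.

If $I\in\mathcal N(S)$, then $|S|\ge2^{|I|}$. This also follows by induction. A name that does not contain $M$ belongs to $\mathcal N(S_0)$ or $\mathcal N(S_1)$. If $M\in I$, then $I\setminus\{M\}$ belongs to both.

We now prove a stronger form of the stability statement by induction on $M$. *Adding one word to $S$ adds exactly one name $I$ to $\mathcal N(S)$, removes none, and renames at most $|I|$ old words.* This is clear for $M=0$.

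Let the new word be $ua$. By induction, adding $u$ to $S_a$ adds one name $I$ to $\mathcal N(S_a)$ and renames at most $|I|$ words of $S_a$. There are two cases.

* If $I\notin\mathcal N(S_{1-a})$, the new member of $\mathcal N(S)$ is $I$, and no further word is renamed.
* If $I\in\mathcal N(S_{1-a})$, the new member is $I\cup\{M\}$. At most one further word is renamed. It is the word $v1$ with $\nu_{S_1}(v)=I$, in the case $a=0$.

In both cases, the number of renamed words is at most the size of the new name. That size is at most $\log|S'|$. ∎
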